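# A Short Proof of Implicit Gradient Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Dandi, Barba and Jaggi proved that $K$ steps of stochastic gradient descent differ from $K$ steps of gradient descent, on average and to leading order, by a gradient step on the variance of the mini-batch gradients. Earlier proofs expand both trajectories to second order and then simplify a double sum of Hessian–gradient products. We give a proof that needs neither these expansions nor the double sum. The two algorithms add up the same gradient fields with the same weights, so it suffices to compare, to first order, the mean points at which they evaluate each field. The same comparison yields the companion results for GradAlign, FedGA and SCAFFOLD, with a necessary correction to the remainder for FedGA.

## 1 Introduction

Consider a finite sum $f=\frac1n\sum_{i=1}^n f_i$, whose terms are the losses of mini-batches or clients. The disagreement between their gradients is measured by $r=\frac1{2n}\sum_i\|\nabla f_i-\nabla f\|^2$. The main theorem of Dandi, Barba and Jaggi (2022, Theorem 1) states that stochastic gradient descent (SGD) implicitly penalizes this quantity, relative to gradient descent (GD). It holds for any number of steps and any sampling scheme that is invariant under time reversal. Their algorithms GradAlign and FedGA are designed to reproduce this effect in parallel.

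The effect is of second order in the step size $\alpha$. The usual proof therefore computes both endpoints to second order and subtracts them. This produces a term for every pair of mini-batches, and most of what was computed then cancels.

We subtract first. Over $K$ steps, SGD uses each sampled gradient field once with weight $\alpha$, while GD uses it $K$ times with weight $\alpha/K$. The algorithms thus differ only in *where* they evaluate the field. The mean evaluation points of $\nabla f_i$ differ by $\frac\alpha2$ times the deviation of $\nabla f_i$ from the mean sampled gradient, up to $O(\alpha^2)$. One application of Taylor's theorem finishes the proof.

The contributions of this note are the following:

1. We prove the SGD theorem from first principles, under its original hypotheses, using only first-order information about the iterates.
2. We obtain the expansion and the descent condition for GradAlign in the same way. The latter holds for a range of step sizes four times as large as the original one.
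3. We treat FedGA and SCAFFOLD in a single calculation, and show that the remainder $O(\alpha\beta^2)$ stated for FedGA needs an additional term $O(\alpha^2\beta)$.

Theorems are numbered as in Dandi et al. (2022). None of their results is assumed.

## 2 Related Work

Hessian–gradient products appear as the bias of random reshuffling in Gürbüzbalaban, Ozdaglar and Parrilo (2021), and as a source of gradient alignment in Nichol, Achiam and Schulman (2018). Roberts (2018) compared two steps of SGD with two steps of GD and identified the variance penalty. Smith et al. (2021) treated a full epoch, using the pairing of each order with its reverse that we also use. Beneventano (2023) studies a regime of larger step sizes.

The shortest earlier argument we know is the calculation of Smith et al. (2021, Section 2.2), combined with the corresponding expansion of GD. Dandi et al. (2022) follow this route. Liu (2026, Section 1) gives a compact account for uniform permutations, in which the pair terms are summed by an identity for centered bilinear forms. Nguyen, Phan and Kalagnanam (2026) prove the reversal-averaged expansion of SGD with an explicit remainder. Each of these arguments passes through second-order expansions of the endpoints and a sum over pairs of steps.

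The closest precursors of our proof are two remarks of Dandi et al. themselves. After their Theorem 1, they interpret its formula as the effect of a displacement, which motivates GradAlign. In their appendix on linear scaling, they compute the mean displacement of SGD before a given mini-batch in order to build a one-step approximation. Neither remark is used in their proof of the theorem. Our addition is to represent GD by a single random evaluation point, so that the displacement can be computed first and the theorem deduced from it.

Selecting an iterate at random is a standard device (see, e.g., Ghadimi and Lan 2013). In the federated setting we couple two algorithms through shared samples, as Dandi et al. do.

## 3 Setup

Fix the starting point $x\in\mathbb R^d$. As in Dandi et al., each $f_i$ has a $\rho$-Lipschitz Hessian on a closed ball $B$ centered at $x$. Gradients and Hessians are then bounded in norm on $B$, say by $G$ and $L$. Write

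$$
g_i=\nabla f_i(x),\qquad g=\nabla f(x),\qquad \delta_i=g_i-g,\qquad H_i=\nabla^2 f_i(x).
$$

Since $\sum_i\delta_i=0$, differentiating $r$ gives

$$
\nabla r(x)=\frac1n\sum_{i=1}^n\big(H_i-\nabla^2f(x)\big)\delta_i=\frac1n\sum_{i=1}^n H_i\delta_i. \tag{1}
$$

The $O(\cdot)$ bounds refer to small step size $\alpha$ and small displacement size $\beta$. Their constants may depend on $K$ and the losses, but not on the random choices.

## 4 Analysis

The only analytic tool we need is Taylor's theorem for a difference of gradients. All proofs are in the Appendix.

**Lemma 1.** *If $u,w\in B$ lie within distance $\varepsilon$ of $x$, then*

$$
\|\nabla f_i(u)-\nabla f_i(w)-H_i(u-w)\|\le\rho\,\varepsilon\,\|u-w\|.
$$

### 4.1 Two Mini-batches

Take $n=2$ and run SGD in a random order. It evaluates $\nabla f_1$ either at $x$ or at $x-\alpha g_2$, with equal probability. Two steps of GD evaluate $\nabla f_1$ at $x$ and at $x-\alpha g$, with equal weight. The two mean points differ by $\frac\alpha2(g-g_2)=\frac\alpha2\delta_1$.

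By Lemma 1 and (1), shifting the evaluation point of each $\nabla f_i$ by $\frac\alpha2\delta_i$ changes the mean gradient by $\frac\alpha2\nabla r(x)$, to leading order. This is the implicit regularizer. The general case works because the shift does not depend on the number of steps.

### 4.2 SGD over K Sequential Steps

Let $A=(a_1,\dots,a_K)$ be a random sequence of mini-batches with the same law as its reverse. Repetitions are allowed. Put

$$
f_A=\frac1K\sum_{i=1}^K f_{a_i},\qquad r_A=\frac1{2K}\sum_{i=1}^K\|\nabla f_{a_i}-\nabla f_A\|^2.
$$

Starting from $x$ with step size $\alpha$, let $x_{\rm SGD}$ be the result of successive gradient steps on $f_{a_1},\dots,f_{a_K}$. Let $x_{\rm GD}$ be the result of $K$ gradient steps on $f_A$.

**Theorem 1.** *Conditionally on the multiset of mini-batches in $A$,*

$$
\begin{aligned}
\mathbb E[x_{\rm SGD}-x_{\rm GD}]
&=-\frac{\alpha^2}{2}\sum_{i=1}^K\nabla^2f_{a_i}(x)\big(\nabla f_{a_i}(x)-\nabla f_A(x)\big)+O(\alpha^3)\\
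&=-\frac{K\alpha^2}{2}\nabla r_A(x)+O(\alpha^3).
\end{aligned}
$$

To see what the proof in Appendix A.1 saves, recall the four stages of the earlier argument:

1. Expand SGD to second order, obtaining the coefficient $\sum_{j<i}H_{a_i}g_{a_j}$.
2. Expand GD to second order, obtaining the coefficient $\binom K2\nabla^2f_A\nabla f_A$.
3. Average the triangular sum over the orderings.
4. Complete it to a full double sum, cancel against the GD term, and center what remains.

Each of the first two stages already requires Taylor's theorem and a first-order estimate of the iterates. Our proof consists of those two ingredients and the reversal symmetry. It never forms a product $H_ig_j$ of two different mini-batches, and the answer appears already centered.

### 4.3 Gradient Alignment under Parallel Computations

GradAlign imposes the shift directly, with a free coefficient $\beta$:

$$
x_{\rm GA}=x-\frac\alpha n\sum_{i=1}^n\nabla f_i(x+\beta\delta_i).
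$$

**Theorem 2.** *For every $\alpha>0$, one step of GradAlign and one step of GD differ by*

$$
x_{\rm GA}-(x-\alpha g)=-\alpha\beta\nabla r(x)+O(\alpha\beta^2).
$$

**Descent Condition.** This step also decreases the surrogate objective $\hat f=f+\beta r$. Dandi et al. prove this for $\alpha<1/(2L_1)$ and a suitable $\beta$.

**Theorem 3.** *Suppose that $f$ is $L_1$-smooth, that $r$ is $L_2$-smooth, and that $\nabla f(x)$ and $\nabla r(x)$ are not both zero. If $0<\alpha<2/L_1$, then $\hat f(x_{\rm GA})<\hat f(x)$ for all sufficiently small $\beta>0$.*

### 4.4 Federated Learning

In one round of FedAvg (McMahan et al. 2017), client $i$ starts at $x$ and takes $K$ steps $w\leftarrow w-\alpha\nabla f_i(w;\zeta)$ with independent samples $\zeta$. The server then averages the $n$ results. FedGA is the same, except that client $i$ starts at $x+\beta\delta_i$.

We assume that the sample gradients are unbiased, and that they are bounded and Lipschitz on $B$, uniformly in $\zeta$. This regularity is automatic for a finite data set with $C^2$ losses. A condition of this kind is implicit in Dandi et al., who expand the sample gradients inside expectations.

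**Theorem 4.** *After one round,*

$$
\mathbb E[x_{\rm FedGA}-x_{\rm FedAvg}]=-K\alpha\beta\,\nabla r(x)+O(\alpha\beta^2+\alpha^2\beta).
$$

When $\alpha=O(\beta)$, this gives the remainder $O(\alpha\beta^2)$ stated by Dandi et al. In general the term $\alpha^2\beta$ cannot be dropped, as Appendix A.3 shows.

**Scaffold.** We take SCAFFOLD (Karimireddy et al. 2020) in the form analyzed by Dandi et al. Client $i$ starts at $x$ and adds $\alpha\delta_i$ to each local step of FedAvg.

**Theorem 5.** *After one round,*

$$
\mathbb E[x_{\rm SCAFFOLD}-x_{\rm FedAvg}]=-\frac{K(K-1)}2\,\alpha^2\,\nabla r(x)+O(\alpha^3).
$$

## 5 Future Work

Momentum methods also produce weighted sums of gradient evaluations, so comparing mean evaluation points may shorten their analysis too. It would also be useful to know whether the argument extends to the larger step sizes considered by Beneventano (2023).

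## A Appendix

### A.1 Main Proofs

#### Lemma 1

*Proof.* The vector to be bounded equals $\int_0^1\big(\nabla^2f_i(w+t(u-w))-H_i\big)(u-w)\,dt$. The segment from $w$ to $u$ lies within $\varepsilon$ of $x$, so the matrix in the integrand has norm at most $\rho\varepsilon$. ∎

#### Theorem 1: SGD

*Proof.* By reversal symmetry, it suffices to treat one fixed sequence, run forwards or backwards according to a fair coin. Call its losses $f_1,\dots,f_K$ and use the notation of Section 3 with $n=K$.

A step from a point of $B$ has length at most $\alpha G$, so for small $\alpha$ all iterates stay within $K\alpha G$ of $x$. Hence the SGD step on $f_j$ is $-\alpha g_j+O(\alpha^2)$, and each GD step is $-\alpha g+O(\alpha^2)$.

Let $u_i$ be the point at which SGD evaluates $\nabla f_i$. Let $w$ be the GD iterate after a number of steps drawn uniformly from $\{0,\dots,K-1\}$. Then $x_{\rm GD}=x-\alpha K\,\mathbb E\nabla f(w)$, which gives the exact identity

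$$
\mathbb E[x_{\rm SGD}-x_{\rm GD}]=-\alpha\sum_{i=1}^K\mathbb E\big[\nabla f_i(u_i)-\nabla f_i(w)\big]. \tag{2}
$$

Each $j\ne i$ precedes $i$ with probability $\frac12$, and $w$ is reached after $\frac{K-1}2$ steps on average. Therefore

$$
\mathbb E[u_i-w]=-\frac\alpha2(Kg-g_i)+\frac\alpha2(K-1)g+O(\alpha^2)=\frac\alpha2\,\delta_i+O(\alpha^2). \tag{3}
$$

By Lemma 1 and (3), the $i$th expectation on the right of (2) is $\frac\alpha2H_i\delta_i+O(\alpha^2)$. This is the first formula of the theorem, and (1) gives the second. ∎

*Remark.* The constant can be read off from the proof. Suppose that $\varepsilon=K\alpha G$ is at most the radius of $B$. Each step is approximated within $\alpha L\varepsilon$, so the error in (3) is at most $K\alpha L\varepsilon$. The error from Lemma 1 is at most $2\rho\varepsilon^2$. The remainder in Theorem 1 therefore has norm at most $(L^2G+2\rho G^2)K^3\alpha^3$, a bound of the same form as in Nguyen et al. (2026).

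#### Theorem 2: GradAlign

*Proof.* Lemma 1 gives $\nabla f_i(x+\beta\delta_i)-g_i=\beta H_i\delta_i+O(\beta^2)$. Multiply by $-\alpha/n$, sum over $i$, and use (1). ∎

#### Theorems 4 and 5: FedGA and SCAFFOLD

*Proof.* Set $\lambda_k=\beta$ for FedGA and $\lambda_k=k\alpha$ for SCAFFOLD, and let $\lambda=\lambda_K$. Fix a client $i$. Let $u_k$ be its iterates under the algorithm in question, and let $w_k$ be its FedAvg iterates with the same samples $\zeta_0,\dots,\zeta_{K-1}$. By the update rules,

$$
u_k-w_k=\lambda_k\delta_i-\alpha\sum_{l<k}\big(\nabla f_i(u_l;\zeta_l)-\nabla f_i(w_l;\zeta_l)\big),\qquad 0\le k\le K. \tag{4}
$$

The sample gradients are bounded, so all iterates stay within $O(\alpha+\lambda)$ of $x$. They are also Lipschitz, so induction on $k$ in (4) gives $u_k-w_k=O(\lambda)$. Substituting this back into (4) gives $u_k-w_k=\lambda_k\delta_i+O(\alpha\lambda)$.

The sample $\zeta_l$ is independent of $(u_l,w_l)$. When taking expectations in (4), we may therefore replace $\nabla f_i(\cdot\,;\zeta_l)$ by $\nabla f_i$. Lemma 1 then yields

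$$
\mathbb E[u_K-w_K]=\lambda\delta_i-\alpha\Big(\sum_{l=0}^{K-1}\lambda_l\Big)H_i\delta_i+O\big(\alpha\lambda(\alpha+\lambda)\big).
$$

Now average over the clients. The vectors $\delta_i$ average to zero, and the vectors $H_i\delta_i$ average to $\nabla r(x)$ by (1). Finally, $\sum_{l<K}\lambda_l$ equals $K\beta$ for FedGA and $\alpha K(K-1)/2$ for SCAFFOLD. ∎

### A.2 Descent Condition

*Proof of Theorem 3.* Fix $\alpha$ and let $p=\nabla\hat f(x)=g+\beta\nabla r(x)$. Since $g$ and $\nabla r(x)$ are not both zero, there is $c>0$ such that $\|p\|\ge c\beta$ for all small $\beta$. By Theorem 2, the update $\Delta=x_{\rm GA}-x$ satisfies

$$
\Delta=-\alpha p+O(\beta^2)=-\alpha p+O(\beta\|p\|).
$$

The function $\hat f$ is $(L_1+\beta L_2)$-smooth, so

$$
\hat f(x_{\rm GA})-\hat f(x)\le\langle p,\Delta\rangle+\frac{L_1+\beta L_2}{2}\|\Delta\|^2
=-\Big(\alpha-\frac{\alpha^2L_1}2+O(\beta)\Big)\|p\|^2.
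$$

Since $0<\alpha<2/L_1$, this is negative for all sufficiently small $\beta>0$. ∎

### A.3 The Remainder for FedGA

Take $d=1$, $n=K=2$, $f_1(z)=z^2/2$, $f_2=0$ and $x=4$, with exact gradients. Then $\delta_1=2$, $\delta_2=-2$ and $r'(x)=1$. The two local steps multiply the initial shift of the first client by $(1-\alpha)^2$ and leave that of the second unchanged. Hence

$$
x_{\rm FedGA}-x_{\rm FedAvg}=\beta(1-\alpha)^2-\beta=-K\alpha\beta\,r'(x)+\alpha^2\beta.
$$

The remainder $\alpha^2\beta$ is not $O(\alpha\beta^2)$ when $\beta/\alpha\to0$.

### A.4 Limitations

Like the original statements, these results are local and concern a fixed number of steps. They describe the updates and do not establish a benefit for generalization. The regularization formulas belong to the works cited above. What this note adds is the shorter argument, the wider range of step sizes in Theorem 3, and the corrected remainder in Theorem 4.
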